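# Submodular exchange markets: A strongly polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We carry the submodular utility allocation markets of Jain and Vazirani from Fisher's model to the Arrow–Debreu model. A *submodular exchange market* has several resources, each constrained by a polymatroid function given by a value oracle. Agents have linear utilities, and their incomes are fixed shares of the revenues of whole resources. We give a deterministic, strongly polynomial algorithm that finds an exact equilibrium or reports that none exists. The class contains submodular utility allocation markets, single-source flow markets and linear exchange markets. The gain over the known algorithms for these special cases is in generality, not in speed.

*Keywords:* Arrow–Debreu market; Eisenberg–Gale market; Polymatroid; Strongly polynomial algorithm; Ascending prices

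## 1. Introduction

In Fisher's model the agents come to the market with money. In the model of Arrow and Debreu (1954) they come with property, whose worth is known only once the prices are. The second model has proved much harder for algorithms. For linear utilities, Devanur et al. (2008) solved Fisher's model in polynomial time and Orlin (2010) did so in strongly polynomial time (see also Végh, 2016). For linear exchange markets, Jain (2007) obtained polynomial time through a convex program that goes back to Nenakov and Primak (1983), and Duan and Mehlhorn (2015) gave a combinatorial algorithm. Strong polynomiality was reached by Garg and Végh (2023).

Jain and Vazirani (2010) kept the budgets fixed and gave the supply a combinatorial structure. They obtained strongly polynomial algorithms for flow markets with one source (their Theorem 6) and, more generally, for *submodular utility allocation* (SUA) markets, in which the feasible utilities form a polymatroid (their Theorem 15).

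An SUA equilibrium is a lexicographically optimal base in the sense of Fujishige (1980); see Nagano (2007). Hence the parametric flow algorithm of Gallo et al. (1989) solves the flow market faster, and advances in submodular minimization, such as that of Ene and Nguyen (2026), speed up the general case. Chakrabarty et al. (2010) gave strongly polynomial algorithms for two-agent markets described by combinatorial linear programs. All these results assume fixed budgets. Exchange markets beyond the linear case have been treated by ascending price methods, for instance by Bei et al. (2019), but with running times that depend on the accuracy or on the lengths of the numbers.

Our main result, Theorem 23, removes the assumption of fixed budgets from the theorem on SUA markets. It also allows many polymatroids, with different utility coefficients for each. For $n$ agents and $K$ polymatroid resources, an exact equilibrium is found, or shown not to exist, with a number of arithmetic operations and oracle calls polynomial in $n$ and $K$ alone. This contains the strong polynomiality results of Jain and Vazirani stated above, and that of Garg and Végh. To our knowledge it is new even when all utility coefficients are 1.

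### 1.1. Markets studied

A resource may be a single divisible good, a network with one source, or any other polymatroid. Its constraints are priced exactly as in an SUA market, and its revenue is divided among its owners. Each agent spends her income on the resources that give her the most utility per unit of money. For example, several networks may compete for the same customers, who are also their shareholders.

Ownership is of shares in whole resources. We claim nothing about markets in which the edges of one network have different owners.

### 1.2. Algorithmic contributions

The plan of the algorithm is due to Garg and Végh (2023). One learns combinatorial facts about the equilibrium from approximate equilibria, jumps to a new scale by solving a system with two variables per inequality, and then improves the approximation by raising prices. Lemma 16 is a version of their two-variable approximation, and Lemma 18 adapts the price step of Duan and Mehlhorn (2015). The facts we learn are order relations, as in the submodular minimization algorithm of Iwata et al. (2001).

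Two new ingredients are needed for polymatroids. The first is a comparison between an approximate equilibrium and an exact one (Lemmas 8 and 9). The second concerns the jump. The prices at which a polymatroid is well described by the known relations need not form a convex set (Example 14). We replace this set by a box, and show that the box has to be revised only polynomially often (Lemmas 15 and 22).

A recent preprint (arXiv:2612.15390) announces a strongly polynomial algorithm for linear programming. We do not use it, and we know of no way to write our problem as a linear program.

## 2. Submodular exchange markets

Let $A$ be a set of $n$ agents. We write $y(S)=\sum_{i\in S}y_i$ and $v(T\mid Y)=v(T\cup Y)-v(Y)$. A *polymatroid function* $v$ on $A$ is monotone and submodular, with $v(\emptyset)=0$. A vector $y\ge0$ is *feasible* for $v$ if $y(S)\le v(S)$ for all $S$, and $S$ is *tight* if equality holds.

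There are $K$ resources. Resource $k$ is given by:

- a polymatroid function $v_k$, accessed through a value oracle;
- the utility $u_{ki}>0$ that agent $i$ derives from one unit of it;
- ownership shares $\theta_{ki}\ge0$, with $\theta_k(A)=1$.

An agent with no use for resource $k$ is modeled by $v_k(\{i\})=0$.

An *allocation* gives a vector $y_k$ feasible for $v_k$, for each $k$. Prices $\pi_{kS}\ge0$ are put on sets of agents. Agent $i$ pays $q_{ki}=\sum_{S\ni i}\pi_{kS}$ per unit of resource $k$, and the revenue of the resource is $\sum_S\pi_{kS}v_k(S)$. An allocation and prices are in *equilibrium* if:

1. $\pi_{kS}>0$ only if $y_k$ makes $S$ tight.
2. Every $q_{ki}$ is positive, and $y_{ki}>0$ only if $k$ minimizes $q_{ki}/u_{ki}$.
3. Each agent spends exactly her share of the revenues.

We will work with *rates* $r\in\mathbf R_+^A$, where $r_i$ is the cost to $i$ of one unit of utility. Define

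$$p_{ki}=u_{ki}r_i,\qquad R_k(r)=\max\{p_k\cdot y: y\text{ feasible for }v_k\},\qquad m_i(r)=\sum_k\theta_{ki}R_k(r).$$

An allocation is *optimal for $r$* if each $y_k$ attains $R_k(r)$. Its *spending* is $z_{ki}=p_{ki}y_{ki}$, and $z_i=\sum_kz_{ki}$. The functions $R_k$ and $m_i$ are nondecreasing and positively homogeneous. If the rates carry a star, prime or tilde, so do $p$, $y$ and $z$.

**Lemma 1.** *An allocation $y$ belongs to an equilibrium iff there are rates $r>0$ such that $y$ is optimal for $r$ and $z_i=m_i(r)$ for all $i$. Equilibrium prices can be read off from $r$.*

**Proof.** Given an equilibrium, let $r_i=\min_kq_{ki}/u_{ki}$. For any feasible $y'$,

$$p_k\cdot y'\le q_k\cdot y'\le\sum_S\pi_{kS}v_k(S)=q_k\cdot y_k=p_k\cdot y_k.$$

So $y$ is optimal and the revenue of $k$ is $R_k(r)$.

Conversely, let $\tau_1>\dots>\tau_d$ be the values taken by $p_k$, and let $\tau_{d+1}=0$. Price the set $\{i:p_{ki}\ge\tau_j\}$ at $\tau_j-\tau_{j+1}$. These sets are tight by (F1) below. Moreover $q_k=p_k$, and the revenue is $R_k(r)$. □

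**Example 2.** If $\theta_{ki}=M_i/\sum_jM_j$ for all $k$, then after scaling the rates we have a Fisher market with budgets $M_i$. If also $K=1$ and $u\equiv1$, it is an SUA market. A linear exchange market is obtained by letting $v_k(S)$ be the supply of good $k$ when some agent of $S$ wants it, and 0 otherwise.

**Example 3.** Take two agents, let agent $k$ own resource $k$, and let $u\equiv1$. On the sets $\{1\},\{2\},A$, let $v_1$ take the values $1,2,2$ and $v_2$ the values $4,1,4$. The rates $(2,3)$ are in equilibrium with $y_1=(0,2)$ and $y_2=(3,1)$. The incomes are 6 and 9.

### 2.1. Known results used

An algorithm is *strongly polynomial* if it makes $\mathrm{poly}(n,K)$ arithmetic operations, comparisons and oracle calls, and if on rational data all its numbers have length polynomial in $n$, $K$ and the largest length of a coefficient or oracle value.

The *greedy vector* of an ordering of $A$ gives each $i$ the amount $v(\{i\}\mid\text{predecessors of }i)$.

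**(F1)** (Edmonds, 1970.) For $p\ge0$, the maximum of $p\cdot y$ over feasible $y$ is $\int_0^\infty v(\{i:p_i>\tau\})\,d\tau$. For $p>0$, the maximizers are the feasible vectors that make all these level sets tight. They are the convex combinations of greedy vectors of orderings along which $p$ is nonincreasing.

**(F2)** (Fujishige, 1980, 2005.) Let $f$ be submodular on a family of sets that contains $\emptyset$ and $A$ and is closed under union and intersection, with $f(\emptyset)=f(A)=0$. Its *base polyhedron* $B(f)$ consists of the vectors $x$ with $x(A)=0$ and $x(S)\le f(S)$ on the family. If $x$ is the point of least Euclidean norm in $B(f)$, then every set $S=\{i:x_i<\lambda\}$ lies in the family and has $x(S)=f(S)$. In particular, the negative entries of $x$ sum to $\min f$. This point can be found with $O(n)$ submodular minimizations.

**(F3)** Submodular minimization over such a family, given by its defining implications, is strongly polynomial (Grötschel et al., 1988; Iwata et al., 2001). So is finding a feasible submodular flow, that is, a flow whose vector of net outflows lies in a given base polytope (Frank, 1984). So is Gaussian elimination (Edmonds, 1967).

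**(F4)** Consider a system consisting of $r\ge0$ and inequalities $r_i\le\alpha r_j+\alpha'$ with $\alpha,\alpha'\ge0$. Its solutions are closed under the coordinatewise maximum $\vee$. If they are bounded, the greatest one can be found in strongly polynomial time (Megiddo, 1983; Dadush et al., 2023).

## 3. Existence of equilibria

We discard every resource with $v_k(A)=0$. Draw an arc from agent $l$ to agent $i$ if $v_k(\{l\})>0$ and $\theta_{ki}>0$ for some $k$. The market is *irreducible* if this graph is strongly connected.

**Lemma 4.** *An irreducible market has an equilibrium.*

**Proof.** Let $c>\sum_ku_{ki}v_k(\{i\})$ for all $i$. Map each $r$ in the unit simplex to the set of vectors $r+(m(r)-z)/c$, where $z$ ranges over the spendings of allocations optimal for $r$. These vectors lie in the simplex. The map has nonempty convex values and a closed graph, so Kakutani's theorem gives $r$ with $z=m(r)$. If $r_l>0$ and there is an arc from $l$ to $i$, then $z_i=m_i(r)>0$, so $r_i>0$. Hence $r>0$. □

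**Lemma 5.** *An equilibrium exists iff, for each resource $k$, the owners of $k$ lie in a single strongly connected component $X$ and $v_k(X)=v_k(A)$. In that case finding one reduces, in strongly polynomial time, to at most $n$ irreducible markets.*

**Proof.** In an equilibrium, the amounts $\sum_k\theta_{ki}z_{kl}$ on the arcs $(l,i)$ form a circulation. They therefore vanish between different components. Each resource has a buyer, so all its buyers and owners lie in one component $X$. Then $v_k(A)=y_k(A)=y_k(X)\le v_k(X)$.

Conversely, each component, with the resources it owns, is an irreducible market. Solve each one. Then take the components in topological order. Scale up the rates in each $X$ until $p_{ki}\ge p_{kl}$ for all $k$, all $i\in X$ and all $l$ in earlier components.

If $X$ owns $k$, every $l\notin X$ with $v_k(\{l\})>0$ lies in an earlier component. Since $v_k(X)=v_k(A)$, the vector $y_k$, extended by zeros, makes all level sets of $p_k$ tight. So it is optimal. □

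A market with one agent is in equilibrium at any positive rate. Until Theorem 23 we assume that the market is irreducible and that $n\ge2$. We fix an equilibrium $(r^*,y^*)$ for use in the analysis. Any positive multiple of $r^*$ serves equally well.

## 4. The relaxed market

For each resource $k$ the algorithm keeps a reflexive and transitive relation $\succeq_k$ on $A$, initially equality. Let

$$\Lambda=\{r\ge0:\ p_{kl}\ge p_{kj}\text{ whenever }l\succeq_kj\}.$$

This cone is closed under $\vee$. The algorithm will maintain the invariant $r^*\in\Lambda$.

Let $r\in\Lambda$ be positive. For each triple $(k,l,j)$ with $l\ne j$, $l\succeq_kj$ and $p_{kl}=p_{kj}$, we permit a *transfer* of any nonnegative amount of money from $j$ to $l$. An allocation optimal for $r$, together with permitted transfers, gives a *surplus vector* $s$:

$$s_i=m_i(r)-z_i+(\text{transfers received by }i)-(\text{transfers paid by }i).$$

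Always $s(A)=0$. Call a set $S$ *closed at $r$* if no permitted transfer leaves it. For such a set define

$$F_r(S)=\max z(S)-m(S),$$

where the maximum is over allocations optimal for $r$. It is attained by greedy vectors that put $S$ first among agents with equal $p_{ki}$.

By (F1), the possible vectors $z_k$ form a product of base polytopes, one for each value of $p_k$, each scaled by that value. Adding base polytopes adds their submodular functions. Adding the cone of transfers restricts the function to the closed sets. Hence $F_r$ is submodular, and the surplus vectors are exactly the points of $-B(F_r)$.

Let $s(r)$ be the surplus vector of least Euclidean norm, and define the *excess*

$$\operatorname{ex}(r)=\max_{S\text{ closed}}\,(-F_r(S)).$$

By (F2), the positive entries of $s(r)$ sum to $\operatorname{ex}(r)$. Those of any other surplus vector sum to at least that much. The excess is positively homogeneous.

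We can compute $s(r)$ by (F2). Finding an allocation and transfers that realize it is a feasible submodular flow problem. It has a node for each pair $(k,i)$ and each agent $i$, an arc from $(k,i)$ to $i$ carrying $z_{ki}$, and an arc from $l$ to $j$ for each permitted transfer from $j$ to $l$.

**Lemma 6.** *If $r,r'\in\Lambda$ are positive, then $\operatorname{ex}(r\vee r')\le\operatorname{ex}(r)+\operatorname{ex}(r')$.*

**Proof.** Passing to complements, the excess is the maximum of $\min z(T)-m(T)$ over sets $T$ that no permitted transfer enters. Let $T$ be such a set at $\tilde r=r\vee r'$. Split it into $T_1=\{i\in T:r_i\ge r'_i\}$ and $T_2=T\setminus T_1$.

Let $l\in T_1$, $l\succeq_kj$ and $p_{kl}=p_{kj}$. Then $\tilde p_{kj}\le\tilde p_{kl}=p_{kl}=p_{kj}\le\tilde p_{kj}$, so $j\in T_1$. Next let $l\in T_2$, $l\succeq_kj$ and $p'_{kl}=p'_{kj}$. The same argument gives $j\in T$, and $p_{kj}\le p_{kl}<p'_{kl}=p'_{kj}$ gives $j\in T_2$. So no permitted transfer enters $T_1$ at $r$, or $T_2$ at $r'$.

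Order the agents by nonincreasing $\tilde p_k$. Within a tie put $A\setminus T$ first, then $T_1$, then $T_2$. The block $\{i\in T_1:p_{ki}=\tau\}$ is preceded by all other agents with $p_{ki}\ge\tau$. The block $\{i\in T_2:p'_{ki}=\tau\}$ is preceded by all other agents with $p'_{ki}\ge\tau$.

By submodularity, these greedy vectors make $T_1$ spend at most its minimum spending at $r$, and $T_2$ at most its minimum spending at $r'$. Incomes at $\tilde r$ are at least those at $r$ and at $r'$. The lemma follows. □

### 4.1. A linear approximation

Let $U_k(j)=\{l:l\succeq_kj\}$. A set is an *upper set* for $k$ if it contains $U_k(j)$ whenever it contains $j$. A *class* of $k$ is a maximal set of agents related by $\succeq_k$ in both directions. For $r\in\Lambda$, the members of a class $c$ have a common price $p_{kc}$.

Join two agents if they share a class of some resource, and call the connected components *groups*. On $\Lambda$, the rates within a group have fixed positive ratios. Every closed set is a union of groups.

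For a class $c$ containing $j$, let

$$h_k(c)=v_k(c\mid U_k(j)\setminus c)\ge0.$$

This is what $c$ would receive if only the agents known to precede it did so. For an upper set $T$, let $G_k(T)=\sum_{c\subseteq T}h_k(c)-v_k(T)$. Adding one class at a time and using submodularity, we see that $G_k$ is nonnegative and nondecreasing on upper sets.

For $r\in\Lambda$ and a union of groups $S$, define the *error* and the *imbalance*:

$$\operatorname{err}(r)=\sum_k\Big(\sum_ch_k(c)p_{kc}-R_k(r)\Big)=\sum_k\int_0^\infty G_k(\{i:p_{ki}>\tau\})\,d\tau,$$

$$L_S(r)=\sum_{k,c}h_k(c)\,p_{kc}\,\big(\theta_k(S)-\mathbf 1[c\subseteq S]\big).$$

The imbalance is linear in $r$ and additive in $S$, and $L_A=0$. For any allocation optimal for $r$,

$$z(S)-m(S)=-L_S(r)+\sum_{k,c}\big(h_k(c)-y_k(c)\big)\,p_{kc}\,\big(\theta_k(S)-\mathbf 1[c\subseteq S]\big),\tag{1}$$

$$\operatorname{err}(r)=\sum_{k,c}\big(h_k(c)-y_k(c)\big)\,p_{kc}.\tag{2}$$

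**Lemma 7.** *Let $r\in\Lambda$ be positive and let $S$ be closed at $r$. Then $F_r(S)$ is attained by greedy vectors with $y_k(c)\le h_k(c)$ for all $k$ and $c$. Consequently $\operatorname{ex}(r)\le\sum_C|L_C(r)|+\operatorname{err}(r)$, where $C$ ranges over the groups.*

**Proof.** Order the agents by nonincreasing $p_k$, with $S$ first in ties. Since $S$ is closed, we can also keep each class consecutive and place it after all classes above it in $\succeq_k$. Submodularity gives $y_k(c)\le h_k(c)$. Now use (1) and (2). □

## 5. Learning the order of equilibrium prices

We begin with a statement about a single polymatroid.

**Lemma 8.** *Let $p,p^*>0$, and let $y,y^*$ maximize $p\cdot y$ and $p^*\cdot y$ over the vectors feasible for $v$. Put $z_i=p_iy_i$, $z_i^*=p_i^*y_i^*$ and $S=\{i:p_i^*\ge p_i\}$. Then*

$$z^*(S)\ge z(S)+g\qquad\text{and}\qquad z^*(A\setminus S)\le z(A\setminus S)-g$$

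*for $g=0$. They also hold for $g=\tau\,(v(Z\mid Y)-y(Z))$, where $\tau>0$ is arbitrary,*

$$Z=\{i:p_i=p_i^*=\tau\},\qquad Y=\{i\notin Z:p_i\ge\tau,\ p_i^*\ge\tau\}.$$

**Proof.** For the case $g=0$, take $Z=\emptyset$. Let $w$ equal $y^*$ on $A\setminus S$, equal $y$ on $S\setminus Z$, and equal a greedy vector of $v(\,\cdot\mid Y)$ on $Z$. We first show that $w$ is feasible.

Sort the agents by decreasing $\min(p_i,p_i^*)$. Split the agents having a common value $\sigma$ into three blocks, in this order: those outside $S$, those in $S\setminus Z$, and those in $Z$. We claim that $w(T)\le v(T\mid X)$ whenever $T$ lies in one block and $X$ is the set of agents in earlier blocks.

- For a block of the first kind, $X\subseteq X'=\{i:p_i^*>\sigma\}$. The set $X'$ is tight for $y^*$ and disjoint from $T$. So $y^*(T)\le v(T\mid X')\le v(T\mid X)$.
- For a block of the second kind, $X\subseteq\{i:p_i>\sigma\}$, and the same argument applies to $y$.
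- For the block $Z$, we have $X=Y$.

Now split an arbitrary set into its parts in the blocks. Summing the claim over these parts and using submodularity shows that $w$ is feasible.

Hence $p^*\cdot w\le p^*\cdot y^*$. Cancel the terms outside $S$ and use $p^*\ge p$ on $S$ to get the first inequality. Likewise $p\cdot w\le p\cdot y$. Cancel the terms in $S\setminus Z$ and use $p>p^*$ outside $S$ to get the second. □

**Lemma 9.** *Let $r\in\Lambda$ be positive and $\Delta=\operatorname{ex}(r)$. Take an allocation $y$ and transfers that realize $s(r)$.*

*(a) If $r_l^*/r_l>r_j^*/r_j$, every transfer from $j$ to $l$ is at most $\Delta$.*

*(b) For all $k$ and $j$, the set $W=\{i:p_{ki}\ge p_{kj},\ p^*_{ki}\ge p^*_{kj}\}$ satisfies $v_k(W)-y_k(W)\le n\Delta/p_{kj}$.*

**Proof.** Scale $r^*$ by any positive factor, and let $S=\{i:r_i^*\ge r_i\}$. This set is closed at $r$. Indeed, if $j\in S$ may pay $l$ through resource $k$, then $p^*_{kl}\ge p^*_{kj}\ge p_{kj}=p_{kl}$. Define

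$$O=\sum_k\theta_k(A\setminus S)\,z_k(S),\qquad I=\sum_k\theta_k(S)\,z_k(A\setminus S),$$

and define $O^*,I^*$ in the same way from $z^*$. Then $O-I=z(S)-m(S)$ and $O^*=I^*$. Let $\rho$ be the total transfer entering $S$. The surplus of $S$ is at most $\Delta$, so $O-I\ge\rho-\Delta$.

Apply Lemma 8 to every resource, with $g=0$ for all but one. Since $\theta_k(S)+\theta_k(A\setminus S)=1$, we get

$$0=O^*-I^*\ge O-I+g\ge\rho-\Delta+g.\tag{3}$$

For (a), scale so that $r_l^*=r_l$ and take $g=0$.

For (b), partition $A$ into *cells* on which both $p_k$ and $p_k^*$ are constant. For a cell $Z$, let $p_{kZ}$ be its value of $p_k$. Let $Y_Z$ be the set of agents outside $Z$ that are at least as high as $Z$ in both $p_k$ and $p_k^*$. Scaling $r^*$ to agree with $r$ on $Z$, (3) gives

$$v_k(Z\mid Y_Z)-y_k(Z)\le\Delta/p_{kZ}.$$

The set $W$ is a union of cells, and it contains $Y_Z$ for each of its cells $Z$. List these cells so that $Y_Z$ precedes $Z$. By submodularity,

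$$v_k(W)\le\sum_{Z\subseteq W}v_k(Z\mid Y_Z)\le y_k(W)+n\Delta/p_{kj}.\qquad\square$$

**Lemma 10.** *If $r\in\Lambda$ is positive and $\operatorname{ex}(r)=0$, then $(r,y^*)$ is an equilibrium of the original market.*

**Proof.** Use the notation of the last proof for a set $S=\{i:r_i^*\ge\lambda r_i\}$ other than $\emptyset$ and $A$. Lemma 8, applied to $r^*/\lambda$, gives

$$I\ge I^*/\lambda=O^*/\lambda\ge O\ge I.$$

The same set $S$ arises for an interval of values of $\lambda$. Hence $O=I=O^*=I^*=0$.

So no such set separates an owner of a resource $k$ from a buyer of $k$, under either $y$ or $y^*$. All these agents thus have the same ratio $r_i^*/r_i=\lambda_k$. Therefore

$$p_k\cdot y_k^*=p_k^*\cdot y_k^*/\lambda_k\ge p_k^*\cdot y_k/\lambda_k=p_k\cdot y_k,$$

and $y^*$ is optimal for $r$. On passing from $r^*$ to $r$ with the allocation $y^*$, the income and spending of agent $i$ are both divided by $r_i^*/r_i$. They remain equal. □

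### 5.1. Finding the next relation

**Algorithm 11** (*Subroutine Test, for positive $r\in\Lambda$*).

1. Compute $\Delta=\operatorname{ex}(r)$. If $\Delta=0$, halt the whole algorithm and output $r$.
2. Compute an allocation $y$ and transfers that realize $s(r)$.
3. Look for a new relation by the following rules.
   - (a) If the transfer for a triple $(k,l,j)$ exceeds $\Delta$ and $j\not\succeq_kl$, the relation is $j\succeq_kl$.
   - (b) If $l\not\succeq_kj$ and $\min\{v_k(T)-y_k(T):U_k(j)\subseteq T\subseteq A\setminus\{l\}\}>n\Delta/p_{kj}$, the relation is $l\succeq_kj$.
4. If a relation is found, add it, take the transitive closure, and start a new phase of the main algorithm. Otherwise $r$ *passes*.

Put $\kappa=3Kn^4$.

**Lemma 12.** *Test preserves the invariant $r^*\in\Lambda$. If $r$ passes, then $\operatorname{err}(r)\le\kappa\operatorname{ex}(r)$ and $|L_C(r)|\le\kappa\operatorname{ex}(r)$ for every group $C$.*

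**Proof.** In rule (a), Lemma 9(a) gives $r_j^*/r_j\ge r_l^*/r_l$. Since $p_{kj}=p_{kl}$, we get $p^*_{kj}\ge p^*_{kl}$. In rule (b), the set $W$ of Lemma 9(b) contains $U_k(j)$, so it must contain $l$. Hence $p^*_{kl}\ge p^*_{kj}$.

Suppose $r$ passes. The slack $\sigma(T)=v_k(T)-y_k(T)$ is nonnegative and submodular. So its value on a union or an intersection is at most the sum of its values on the sets involved. Also $\sigma(A)=0$. Intersecting the minimizers in rule (b) over all $l\notin U_k(j)$ gives

$$\sigma(U_k(j))\le n^2\Delta/p_{kj}.$$

Let $c$ be the class of $j$. The set $U_k(j)\setminus c$ is the union of the sets $U_k(l)$ over its members $l$, and these have $p_{kl}\ge p_{kj}$. So its slack is at most $n^3\Delta/p_{kj}$. Since $h_k(c)-y_k(c)=\sigma(U_k(j))-\sigma(U_k(j)\setminus c)$, we obtain

$$\sum_{k,c}|h_k(c)-y_k(c)|\,p_{kc}\le Kn^4\Delta.$$

By (2), this bounds the error.

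There are at most $Kn^2$ transfers between different groups. Each is at most $\Delta$, because rule (a) did not apply. The surplus of a group $C$ is at most $\Delta$ in absolute value, so $|z(C)-m(C)|\le(1+Kn^2)\Delta$. Now (1) bounds $L_C(r)$. □

## 6. Algorithm for submodular exchange markets

The algorithm runs in *phases*, during which the relations are fixed. A phase consists of *rounds*. Each round jumps to the greatest rates $r^0$ in a region where the linear approximation is accurate. It then finds rates of excess 1 that lie far outside this region. A vector $a$ records the maximum of all such rates found in the phase, and determines the next region.

We use the constants

$$N=Kn^2,\qquad\beta=2\kappa N,\qquad\Delta_0=n^3+Kn\beta.$$

The polyhedron $P(a)$ and the subroutine Raise are defined in Sections 6.1 and 6.2.

**Algorithm 13** (*Algorithm for an irreducible market*).

1. Let each $\succeq_k$ be equality.
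2. (New phase.) $a\leftarrow0$.
3. (New round.) Construct $P(a)$. If it is unbounded, output a nonzero vector of its recession cone and halt. Otherwise let $r^0$ be its greatest element.
4. $a\leftarrow a\vee\operatorname{Raise}(r^0)$.
5. Call Test$(a)$. If $a$ passes, go to Step 3.

Any call of Test, including one inside Raise, may halt the algorithm or send it to Step 2.

### 6.1. Finding the next starting point

We want a system of the form (F4) that keeps both the error and the imbalances small. For the error this cannot be done directly.

**Example 14.** Take three agents, one resource with $v(S)=\min(|S|,2)$, and the initial relation. Then $h=1$ for every agent, and the error is the smallest of the three prices. A bound on the error says that *some* price is small. The set it defines is neither convex nor closed under maxima.

We therefore use $a$ to decide which prices to keep small. Suppose $a\in\Lambda$ and $\operatorname{err}(a)<\beta$. For each resource $k$, put $A_0=A$ and $\tau_0=0$. For $\nu=0,\dots,n-1$ define

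$$\tau_{\nu+1}=\beta/G_k(A_\nu),\qquad A_{\nu+1}=\{i\in A_\nu:u_{ki}a_i>\tau_{\nu+1}\},$$

with $\beta/0=\infty$. The sets $A_\nu$ are nested upper sets, so the thresholds are nondecreasing. For $i\in A_\nu\setminus A_{\nu+1}$, the inequality $u_{ki}r_i\le\tau_{\nu+1}$ is called a *cap* of $a$. Let $\Phi(a)$ be the sum of $|A_1|+\dots+|A_n|$ over all resources.

**Lemma 15.** *Let $a\in\Lambda$ and $\operatorname{err}(a)<\beta$.*

*(a) $A_n=\emptyset$ for every resource, and $\Phi(a)<N$.*

*(b) If $r\in\Lambda$ obeys the caps of $a$, then $\operatorname{err}(r)\le Kn\beta$.*

*(c) Let $a'\in\Lambda$, $a'\ge a$ and $\operatorname{err}(a')<\beta$. If $a'$ violates a cap of $a$, then $\Phi(a')>\Phi(a)$.*

**Proof.** (a) Suppose $A_{\nu+1}=A_\nu\ne\emptyset$. Then $\tau_{\nu+1}$ is finite, and $\{i:u_{ki}a_i>\tau\}\supseteq A_\nu$ for all $\tau\le\tau_{\nu+1}$. The integral formula gives $\operatorname{err}(a)\ge\tau_{\nu+1}G_k(A_\nu)=\beta$, a contradiction. Hence $|A_\nu|\le n-\nu$.

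(b) For $\tau\ge\tau_\nu$, the caps give $\{i:p_{ki}>\tau\}\subseteq A_\nu$. So each interval $[\tau_\nu,\tau_{\nu+1})$ contributes at most $\beta$ to the integral for resource $k$, and nothing if $G_k(A_\nu)=0$. Beyond $\tau_n$ the level set is empty.

(c) If $A'_\nu\supseteq A_\nu$, then $\tau'_{\nu+1}\le\tau_{\nu+1}$, and so $A'_{\nu+1}\supseteq A_{\nu+1}$. By induction no set shrinks. If the cap of $i\in A_\nu\setminus A_{\nu+1}$ is violated, then $i\in A'_{\nu+1}$. □

Next we handle the imbalances.

**Lemma 16.** *One can construct in strongly polynomial time a system $\Sigma$ of the form (F4) with the following properties for $r\in\Lambda$. If $|L_C(r)|\le1$ for all groups $C$, then $r$ satisfies $\Sigma$. If $r$ satisfies $\Sigma$, then $|L_C(r)|\le n^2$ for all $C$.*

**Proof.** Let $\xi_C$ be the rate of a chosen member of group $C$. On $\Lambda$ we can write

$$L_C=\sum_{D\ne C}\omega_{DC}\,\xi_D-\sum_{D\ne C}\omega_{CD}\,\xi_C,$$

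where the constants $\omega_{DC}\ge0$ are given by $\omega_{DC}\xi_D=\sum_k\theta_k(C)\sum_{c\subseteq D}h_k(c)p_{kc}$. Regard them as the transition rates of a Markov chain on the groups.

Fix $C$, and let $W$ be the set of other groups from which the chain can reach $C$. Define a $W\times W$ matrix by $M_{DD}=\sum_{E\ne D}\omega_{DE}$, with the sum over all groups, and $M_{DE}=-\omega_{ED}$ for $E\ne D$. The chain leaves $W$ with probability 1, so $M$ is invertible and $M^{-1}\ge0$.

Let $b=(\omega_{CD})_{D\in W}$. No transition enters $W$ from outside $W\cup\{C\}$, so $(M\xi_W)_D=b_D\xi_C-L_D$. Let $\Sigma$ consist of the inequalities

$$\xi_W\le M^{-1}(b\,\xi_C+\mathbf 1),$$

taken over all $C$. They hold if every $|L_D|\le1$.

Conversely, column $D$ of $M$ sums to at least $\omega_{DC}$. So $\Sigma$ implies

$$\sum_{D\in W}\omega_{DC}\,\xi_D\le\mathbf 1^{\mathsf T}M\,M^{-1}(b\,\xi_C+\mathbf 1)\le\sum_{D\ne C}\omega_{CD}\,\xi_C+n.$$

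Thus $L_C\le n$ for every $C$. The imbalances sum to zero, so also $L_C\ge-n^2$. □

Let $P(a)$ be the set of $r\in\Lambda$ that satisfy $\Sigma$ and the caps of $a$. It has the form (F4). To examine its recession cone, set the constant terms to zero, add $r\le\mathbf 1$, and find the greatest solution. This solution is nonzero iff $P(a)$ is unbounded.

**Lemma 17.** *If $P(a)$ is bounded, its greatest element $r^0$ is positive and $\operatorname{ex}(r^0)\le\Delta_0$. Otherwise, every nonzero vector of its recession cone is a vector of equilibrium rates.*

**Proof.** By Lemmas 7, 15(b) and 16, every positive $r\in P(a)$ has excess at most $\Delta_0$. A sufficiently small multiple of $r^*$ lies in $P(a)$. This proves the first claim.

Let $d\ne0$ be in the recession cone. Then $td\in P(a)$ for all $t>0$, so all imbalances vanish at $d$. The set $T=\{i:d_i=0\}$ is a union of groups, and

$$0=L_T(d)\ge\sum_k\theta_k(T)R_k(d).$$

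Hence no arc of the graph of Section 3 enters $T$. By irreducibility $T=\emptyset$. Now $\operatorname{ex}(td)\le\Delta_0$ for all $t$, so $\operatorname{ex}(d)=0$ and Lemma 10 applies. □

### 6.2. Raising the rates

Each step raises the rates of the agents with the largest surpluses. As in Duan and Mehlhorn (2015), either the surpluses become more even or these rates rise appreciably. We measure both effects by

$$\Psi(r)=\|s(r)\|_2\,\prod_i\big(r_i^0/r_i\big)^2.$$

**Lemma 18.** *Given a positive $r\in\Lambda$ with $\operatorname{ex}(r)>0$, one can find in strongly polynomial time $\tilde r\in\Lambda$ such that*

$$r\le\tilde r\le2r,\qquad\operatorname{ex}(\tilde r)\le\operatorname{ex}(r),\qquad\Psi(\tilde r)\le\Big(1-\frac1{16n^4}\Big)\Psi(r).$$

**Proof.** Write $s=s(r)$, $\Delta=\operatorname{ex}(r)$ and $\delta=\Delta/(2n^2)$. The largest entry of $s$ is at least $\Delta/n$. So among 0 and the positive entries there are consecutive values $\alpha>\alpha'$ with $\alpha-\alpha'\ge2\delta$. Let $S=\{i:s_i\ge\alpha\}$. By (F2), $S$ is closed and $s(S)=-F_r(S)$.

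*Choice of the step.* Let $r^t$ be obtained by multiplying the rates in $S$ by $t\ge1$. It stays in $\Lambda$ up to and including the first $t$, if any, at which $S$ ceases to be closed. Put $f(t)=F_{r^t}(S)-F_r(S)$ before that point, and $f(t)=\infty$ at it.

The function $f$ is right-continuous, and $f(1)=0$. It is affine between consecutive ratios $p_{kl}/p_{kj}$ with $j\in S$ and $l\notin S$. Let $\bar t$ be the first $t$ at which $f(t)\ge\delta$ or $t=1+1/(2n^2)$. It is found by scanning these at most $Kn^2$ ratios. Set $\tilde r=r^{\bar t}$.

*A surplus vector at $\tilde r$.* Call a surplus vector $s'$ at $r^t$ *monotone* if $s'_i\le ts_i$ on $S$ and $s'_i\ge s_i$ outside $S$. Let $H(s')=s(S)-s'(S)$, which is then nonnegative.

Take an allocation and transfers that realize $s$. Since $s(S)=-F_r(S)$, no transfer crosses between $S$ and its complement, and each $y_k$ maximizes $z_k(S)$. By (F1), $y_k$ is a convex combination of greedy vectors whose orderings put $S$ first in ties.

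Re-sort each ordering for $r^t$, again with $S$ first in ties, keeping the order within $S$ and within its complement. Multiply the transfers inside $S$ by $t$. Agents in $S$ only lose predecessors, so their quantities do not fall. The other agents only gain predecessors, so their quantities do not rise. Also $m_i(r)\le m_i(r^t)\le t\,m_i(r)$. The resulting surplus vector is therefore monotone, and it has $H=f(t)$ whenever $f(t)$ is finite.

If $f(\bar t)\le\delta$, let $s'$ be this vector at $\bar t$. Otherwise, its limit as $t\uparrow\bar t$ is a monotone surplus vector at $\tilde r$ with $H\le\delta$. There is also one with $H>\delta$. When $f(\bar t)$ is finite we have just constructed it. When $f(\bar t)=\infty$, add to the limit a large newly permitted transfer out of $S$. Let $s'$ be the convex combination of the two that has $H=\delta$.

In all cases $0\le H\le\delta$, and either $H=\delta$ or $\bar t=1+1/(2n^2)$.

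*The estimates.* Write $s'_i=\bar ts_i-d_i$ on $S$ and $s'_i=s_i+e_i$ outside $S$. Then $d,e\ge0$, the $e_i$ sum to $H$, and

$$H\le d(S)=H+(\bar t-1)s(S)\le2\delta\le\alpha.$$

So $s'\ge0$ on $S$, and no entry outside $S$ has fallen. Hence the negative entries of $s'$ sum to at least $-\Delta$, which gives $\operatorname{ex}(\tilde r)\le\Delta$.

The function $x^2-2\alpha x$ decreases on $[0,\alpha]$. Therefore

$$\|s'\|_2^2\le\bar t^2\|s\|_2^2-2\alpha\,d(S)+d(S)^2+2\alpha'H+H^2\le\bar t^2\|s\|_2^2-4\delta H+2H^2.$$

The product of the rates grows by a factor of at least $\bar t$. So $\Psi(\tilde r)\le\Psi(r)/\bar t$, which suffices if $\bar t=1+1/(2n^2)$. If $H=\delta$, then $\|s\|_2\le2\Delta$ gives

$$\frac{\Psi(\tilde r)^2}{\Psi(r)^2}\le\frac{\bar t^2-1/(8n^4)}{\bar t^4}\le1-\frac1{8n^4}.\qquad\square$$

Repeating this step could make the numbers very long. So we round after each step, without breaking any tie.

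Given $\eta>0$ and $\tilde r\in\Lambda$, let $Q$ be the polytope of rates $r$ satisfying the following conditions.

- $p_{kl}\ge p_{kj}$ whenever $\tilde p_{kl}\ge\tilde p_{kj}$.
- Each of the linear forms $r_i/r_i^0$ and $L_C(r)$ lies in an interval $[b\eta,(b+1)\eta]$, where the integer $b$ is chosen so that the interval contains the value of that form at $\tilde r$.

Then $\tilde r\in Q\subseteq\Lambda$. To reach a vertex of $Q$, start at $\tilde r$ and move along a kernel vector of the tight constraints until another constraint becomes tight. At most $n$ moves are needed. Each move is an affine map whose coefficients depend only on the constraints, so the lengths of the numbers stay polynomial.

**Lemma 19.** *Suppose $\tilde r\ge r^0/2$, $\operatorname{err}(\tilde r)\le2\kappa\Delta_0$ and $\eta\le1/4$. Put $\zeta=\eta(n+4\kappa\Delta_0)$. Then every $r'\in Q$ satisfies*

$$r'\ge(1-2\eta)\tilde r,\qquad\operatorname{ex}(r')\le\operatorname{ex}(\tilde r)+\zeta,\qquad\|s(r')\|_2\le\|s(\tilde r)\|_2+2\zeta.$$

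**Proof.** We have $|r'_i-\tilde r_i|\le\eta r_i^0\le2\eta\tilde r_i$, which gives the first inequality.

Ties are preserved, so a set $S$ closed at $r'$ is closed at $\tilde r$. The greedy vectors given by Lemma 7 for $\tilde r$ and $S$ are also optimal for $r'$. Applying (1) to them at both points, and then (2), we get

$$F_{r'}(S)\ge F_{\tilde r}(S)-n\eta-2\eta\operatorname{err}(\tilde r)\ge F_{\tilde r}(S)-\zeta.$$

This gives the second inequality.

With $\tilde s=s(\tilde r)$, it also shows that the submodular function $F_{r'}(S)+\tilde s(S)$ is at least $-\zeta$. By (F2), its base polyhedron has a point $x$ with $\|x\|_1\le2\zeta$. Then $\tilde s-x$ is a surplus vector at $r'$, which gives the third inequality. □

Let $J$ be the least positive integer such that

$$2\Delta_0\Big(1-\frac1{32n^4}\Big)^J<\frac1{2n\beta\,(2\beta\Delta_0)^{2n}}.\tag{4}$$

Then $J=O(n^5\log(nK))$. Choose $\eta$ small enough that

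$$4\eta J\le1,\qquad\zeta J\le\Delta_0,\qquad(1-2\eta)^{-2n}\Big(1-\frac1{16n^4}+4n\beta\zeta\Big)\le1-\frac1{32n^4}.\tag{5}$$

We can take $1/\eta$ to be an integer bounded by a polynomial in $n$ and $K$.

**Algorithm 20** (*Subroutine Raise*). Set $r\leftarrow r^0$ and repeat:

1. Call Test$(r)$. If $r_i\ge\beta\operatorname{ex}(r)\,r_i^0$ for some $i$, return $r/\operatorname{ex}(r)$.
2. Compute $\tilde r$ by Lemma 18, and call Test$(\tilde r)$.
3. Let $r$ be a vertex of the polytope $Q$ for $\tilde r$.

**Lemma 21.** *Raise completes at most $J$ iterations. Unless a call of Test halts the algorithm or ends the phase, it returns a positive vector of $\Lambda$ that has excess 1 and whose $i$th coordinate is at least $\beta r_i^0$ for some $i$.*

**Proof.** We claim that after $j\le J$ iterations,

$$r\ge(1-2\eta)^jr^0\ge r^0/2,\qquad\operatorname{ex}(r)\le\Delta_0+j\zeta\le2\Delta_0.$$

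This follows by induction from Lemmas 17–19 and (5). Lemma 19 applies because $\tilde r$ has passed Test, so its error is at most $2\kappa\Delta_0$.

Suppose Step 1 does not return. Then $\operatorname{ex}(r)>1/(2\beta)$, and so $\|s(r)\|_2>1/(2n\beta)$. Also $r_i/r_i^0<2\beta\Delta_0$ for all $i$. Thus $\Psi(r)$ exceeds the right side of (4).

Moreover $2\zeta\le4n\beta\zeta\,\|s(r)\|_2$. By Lemmas 18 and 19 and (5), the iteration multiplies $\Psi$ by at most $1-1/(32n^4)$. Since $\Psi(r^0)\le2\Delta_0$, inequality (4) forces the subroutine to stop after at most $J$ iterations. □

The proof also bounds $\tilde r_i/r_i^0$ by a polynomial in $n$ and $K$, and Lemma 12 does the same for $|L_C(\tilde r)|$. So the integers defining $Q$ are found by binary search, and no floor operation is needed.

### 6.3. Running time

**Lemma 22.** *A phase has at most $N$ rounds. At the start of each, $a\in\Lambda$ and $\operatorname{err}(a)<\beta$.*

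**Proof.** We show by induction that at the start of round $j$ we have $a\in\Lambda$, $\operatorname{err}(a)<\beta$ and $\Phi(a)\ge j-1$. By Lemma 15(a), this implies $j\le N$. The claim holds for $j=1$, when $a=0$.

Suppose round $j$ is completed, and let $a'$ be the new vector. It is the maximum of $j$ positive vectors of $\Lambda$, each of excess 1. By Lemma 6, $\operatorname{ex}(a')\le N$. Since $a'$ passes Test, its error and the absolute values of its group imbalances are at most $\kappa N=\beta/2$.

If $a'$ obeyed the caps of $a$, then $2a'/\beta$ would lie in $P(a)$, by Lemma 16. This would give $a'\le\beta r^0/2$, contradicting Lemma 21. So $a'$ violates a cap, and Lemma 15(c) gives $\Phi(a')\ge j$. □

**Theorem 23.** *There is a deterministic, strongly polynomial algorithm that, given a submodular exchange market with $n$ agents and $K$ resources specified by value oracles, computes exact equilibrium prices and allocations or correctly reports that no equilibrium exists.*

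**Proof.** By Lemma 5 it suffices to treat irreducible markets. Run Algorithm 13. By Lemma 12, the invariant $r^*\in\Lambda$ holds throughout.

Each phase except the last adds a pair to one of the relations, so there are at most $Kn^2$ phases. By Lemmas 21 and 22, the algorithm halts after $O(K^2n^9\log(nK))$ calls of Test. By Lemmas 10 and 17, its output is a vector of equilibrium rates. One more submodular flow computation, with no transfers and zero surplus, gives the allocation. Lemma 1 gives the prices. Every step takes $\mathrm{poly}(n,K)$ operations and oracle calls, by (F2)–(F4).

It remains to bound the lengths of the numbers on rational data. The coefficients of $P(a)$ depend on the earlier computation only through the relations and the sets $A_\nu$. They are obtained from polynomially many input numbers, with one matrix inversion for each group. So the vertex $r^0$ has polynomial length, with a bound independent of the round.

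Each later vector $r$ in Raise is a vertex of a polytope whose coefficients come from the input, $r^0$, $\eta$ and polynomially bounded integers. Its length therefore has a polynomial bound independent of the iteration. Each nonzero coordinate of $a$ is a coordinate of some $r/\operatorname{ex}(r)$. All other numbers are computed from these vectors by strongly polynomial subroutines, composed to a constant depth. □

## 7. Flow markets and rationality of equilibria

Consider $K$ capacitated networks, directed or undirected, each with one source. Each agent has at most one sink in each network, distinct from the source. She derives utility $u_{ki}$ from a unit of flow in network $k$, and owns a share $\theta_{ki}$ of its revenue.

Flows and edge prices are in equilibrium if only saturated edges have positive price, every path from a source to a sink has positive price, and each agent spends her whole income on paths of least price per unit of utility. For $K=1$ this is the flow market of Jain and Vazirani (2010).

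**Corollary 24.** *Equilibrium flows and edge prices for such a market can be found, or shown not to exist, in strongly polynomial time.*

**Proof.** Let $v_k(S)$ be the maximum flow to the sinks of $S$ in network $k$. This is a polymatroid function whose feasible vectors are the deliverable amounts (Megiddo, 1974). An equilibrium in edge prices yields equilibrium rates as in Lemma 1, with the prices of cheapest paths in place of $q_{ki}$. An agent with no path at all may be given any positive rate.

Conversely, take the output of Theorem 23 and route each $y_k$ along paths. For every priced set $S$, add $\pi_{kS}$ to the price of each edge of a minimum cut separating the source from the sinks of $S$. Since $S$ is tight, the paths to these sinks saturate the cut and cross it once each, and no other path in use meets it.

So every path to the sink of $i$ costs at least $q_{ki}$, with equality for the paths in use. The revenue of each network is unchanged. □

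The algorithm uses only rational operations, so we also get the following.

**Corollary 25.** *If a submodular exchange market with rational data has an equilibrium, then it has a rational one of polynomial length.*

## 8. Discussion

The polynomial in Theorem 23 is large, and the earlier algorithms remain preferable for the special cases they cover. We restart after every new relation and have made no attempt to share work between phases. It would be interesting to know how much this can save.

The restriction to one source per network cannot simply be dropped. With two sources, even Fisher markets may have only irrational equilibria (Jain and Vazirani, 2010, Example 46).

Our proofs use the fact that no income falls when a rate rises. This fails if the edges of one network are owned separately. On a path $s,a,b$ with sinks $a$ and $b$, the price of the edge $(a,b)$ is the difference of the two rates. We leave the complexity of such markets open.
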